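# False limits of Newton's method with Wolfe steps have order at least five for smooth functions of two variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method can converge to a non-stationary point even when the Wolfe conditions hold and the Hessian is positive definite at every iterate. We ask how closely the level curve through such a limit must follow its tangent line. For $C^\infty$ functions of two variables we find all the possible finite orders of contact. They are $5,6,7,\dots$ in general, $6,7,8,\dots$ if every step ends at the first minimizer along the search line, and $8,10,12,\dots$ for convex functions. Analytic functions of two variables have no such limits. With three or more variables the least order is four.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be of class $C^2$, and write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $s_k=x_{k+1}-x_k$. We consider infinite sequences such that, for some $0<\eta<\beta<1$ and all $k$,

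$$H_ks_k=-\alpha_kg_k\quad\text{with }\alpha_k>0,\tag{1}$$
$$f(x_{k+1})-f(x_k)\le\eta\,g_k\cdot s_k,\tag{2}$$
$$g_{k+1}\cdot s_k\ge\beta\,g_k\cdot s_k,\tag{3}$$
$$H_k\text{ is positive definite.}\tag{4}$$

If such a sequence converges to $z$ and $\nabla f(z)\ne0$, we call $z$ a *false limit*. Fletcher [5] raised the question of whether these iterates can approach a non-stationary point. Byrd, Marazzi and Nocedal [4] found an obstruction, which we quote from [8].

**Theorem 1.** *If $\nabla^2f(z)$ has rank $n-1$ and its range does not contain $\nabla f(z)$, then no sequence satisfying (1)–(4) accumulates at $z$.* □

Mascarenhas [8] then showed that false limits exist. His two examples are planar and have locally Lipschitz Hessians, with oscillating third derivatives. Along the tangent to the level curve through the limit, both vanish like the cube of the distance. In this note we ask what replaces this cube when $f$ is smooth.

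For $f\in C^\infty$, define the *order* of $z$ as the supremum, over $v\neq0$, of the order of vanishing of $f(z+tv)-f(z)$ at $t=0$. At a non-stationary point in the plane, this is the order of contact between the level curve and its tangent. Theorem 1 corresponds to order at least three, and the examples in [8] suggest that nothing more is required. In fact more is required, and the amount depends on the line search and on convexity. We say that a sequence *uses first minimizers* if each $x_{k+1}$ is the first local minimizer of $f$ on the search ray, as in Powell's work [10].

**Theorem 2.** *Let $f\in C^\infty(\mathbb R^2)$ and let $z$ be a false limit of finite order $m$. Then:*

*(a) $m\ge5$.*

*(b) If the sequence uses first minimizers, then $m\ge6$.*

*(c) If $f$ is convex near $z$, then $m$ is even and $m\ge8$.*

Every order allowed by this theorem occurs.

**Theorem 3.** *(a) For every integer $m\ge5$ and all $0<\eta<\beta<1$, some $f\in C^\infty(\mathbb R^2)$ has a false limit of order $m$.*

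*(b) For every $m\ge6$ there is such an example which uses first minimizers. It satisfies (2)–(3) for all sufficiently small $\eta>0$ and all $\beta\in(\eta,1)$.*

*(c) For even $m\ge8$, the function in (a) and (b) can be taken strictly convex on $\mathbb R^2$, with bounded level sets.*

The numbers 5, 6 and 8 have a common origin. A Newton step is tangent to a curve on which the direction of the gradient is constant. Hence each iterate is a critical point of the slope of the gradient along its search line. The iterates can go back and forth between two such critical points, but then the two critical values change too slowly to merge. A third critical point, whose value shrinks while it is not in use, removes this obstacle. The thresholds are the least degrees that leave room for three usable critical points.

Our examples also oscillate, through terms whose Taylor series vanish at the limit, and they converge slowly. The next theorem explains both features.

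**Theorem 4.** *Let $z$ be a false limit of $f\in C^\infty(\mathbb R^2)$. Then $f$ is not analytic at $z$. If $z$ has finite order, then $\|x_k-z\|$ is not $O(k^{-\varepsilon})$ for any $\varepsilon>0$.*

These results are special to the plane.

**Theorem 5.** *A false limit of $f\in C^\infty(\mathbb R^n)$ has order at least four. For every $n\ge3$ there is a polynomial with a false limit of order four, with $\eta=1/2$ and $\beta=3/4$.*

Besides [4] and [8], the closest work is by Jarre and Toint [6]. They give strictly convex $C^2$ functions on which Newton's method converges to a non-stationary point, with Wolfe steps and with exact searches. Theorem 3(c) obtains this in class $C^\infty$, at the least possible order. The examples in [7,9] approach cycles and have Lipschitz Hessians. Bolte and Pauwels [3] construct convex $C^r$ functions whose continuous Newton flow does not converge, but there the gradient tends to zero. The results on Wolfe searches for analytic functions in [1] assume an angle condition, which fails at a false limit.

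Unlike Theorem 1, our theorems concern limits and not arbitrary accumulation points. We make no claim about the size of the set of starting points which lead to failure.

Below, $c$ and $C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Points of the plane are written $x=(a,b)$. The subscripts $a$ and $b$ denote partial derivatives, and

$$\theta=f_b/f_a$$

is the slope of the gradient.

## 2. The examples

In this section we prove Theorem 3 and then give the polynomial in Theorem 5. The planar examples are built from the polynomials $Q$ of degree $m$ defined by $Q(0)=Q'(0)=0$ and table 1. They depend on parameters $\xi=(\lambda,\epsilon_1,\epsilon_2)$, with $\lambda>1$ and $\epsilon_i\ge0$. The three critical points mentioned in the introduction are

$$u_0=0,\qquad u_1=1,\qquad u_2=\lambda .$$

The sign $\omega_i$ tells on which side of $u_i$ the iterates will lie.

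**Table 1.** The planar examples

| Example | Order | $Q''(u)$ | $(\omega_0,\omega_1,\omega_2)$ |
|---|---|---|---|
| 1 | $m=5$ | $u(u-1)(u-\lambda)$ | $(1,-1,1)$ |
| 2 | $m\ge6$ | $u^{m-5}(u-1)^2(\lambda-u)$ | $(1,-1,-1)$ |
| 3 | even $m\ge8$ | $u^{m-6}\big((u-1)^2+\epsilon_1^2\big)\big((u-\lambda)^2+\epsilon_2^2\big)$ | $(1,-1,-1)$ |

We keep $\lambda$ close to 1. Then

$$0<Q(u_i)<u_iQ'(u_i)\qquad\text{for }i=1,2.\tag{5}$$

In examples 2 and 3 this holds because $Q'$ is strictly increasing on $[0,\lambda]$. In example 1 it follows by continuity from the values $Q(1)=1/20$ and $Q'(1)=1/12$ at $\lambda=1$.

Let $\Lambda_i(\xi)=\frac1{m-1}\ln Q'(u_i)$ for $i=1,2$. When $\epsilon_1=\epsilon_2=0$, the difference $\Lambda_1-\Lambda_2$ is nonzero, because $Q''$ has constant sign on $(1,\lambda)$. It also tends to zero as $\lambda\downarrow1$. We can therefore fix $\xi_\pm=(\lambda_\pm,0,0)$ with

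$$T=(\Lambda_1-\Lambda_2)(\xi_+)-(\Lambda_1-\Lambda_2)(\xi_-)>0 .$$

Put $I_0=\mathbb R$, $I_1=[0,T/2]+T\mathbb Z$ and $I_2=[T/2,T]+T\mathbb Z$. We use a dot for $d/d\tau$. Choose a small $\nu>0$ and a smooth $T$-periodic path $\xi(\tau)$ such that:

- $\xi=\xi_-$ for $|\tau|\le2\nu$ and $\xi=\xi_+$ for $|\tau-T/2|\le2\nu$;
- $\lambda$ stays between $\lambda_-$ and $\lambda_+$, and $2\nu<\min(1,\lambda-1)$;
- $\epsilon_i=0$ on $I_i$, and $\epsilon_1+\epsilon_2>0$ on the closed support of $\dot\lambda$.

Define the scale $\rho=e^{R(\tau)}$ by

$$R(0)=0,\qquad \dot R=-\frac{d}{d\tau}\Lambda_i(\xi(\tau))\quad\text{on }I_i,\quad i=1,2.\tag{6}$$

Then $R(\tau+T)=R(\tau)-T$, so $\rho$ is $e^{-\tau}$ times a smooth positive periodic function. The purpose of (6) is that

$$V_i=\rho^{m-1}Q'(u_i)$$

is locally constant on the $2\nu$-neighborhood of $I_i$. Note that $V_0=0$ and $V_1\asymp V_2\asymp\rho^{m-1}$.

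For $a>0$ we set $\tau=1/a$, $u=b/\rho$, $P(a,b)=\rho^mQ(u)$ and $\chi(a)=e^{-m/a}$. Thus $\chi\asymp\rho^m$ and $\chi'\asymp\tau^2\rho^m$. The objective function is

$$f(a,b)=a+\frac{a^2}2+P(a,b)+b\,\chi(a)+b^2\chi'(a)^2.\tag{7}$$

The function $P$ is a polynomial in $b$ with leading term $\pm b^m/(m(m-1))$. Its other coefficients, like $\chi$, tend to zero with all their derivatives as $a\downarrow0$. We extend them, and $\chi$, by zero to $a\le0$. Then $f\in C^\infty(\mathbb R^2)$, $\nabla f(0)=(1,0)$, and the origin has order $m$.

We now verify that the origin is a false limit. All estimates are for $0<a\le a_0$ with $a_0$ small, and $o(1)$ refers to $a\downarrow0$.

**The Hessians.** Uniformly for bounded $u$ we have

$$f_a=1+o(1),\qquad f_{aa}=1+o(1),\qquad f_b=\rho^{m-1}Q'(u)+O(\rho^m).\tag{8}$$

For all $u$,

$$f_{bb}=P_{bb}+2\chi'^2,\qquad f_{ab}=P_{ab}+(1+4b\chi'')\chi',\tag{9}$$
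$$P_{bb}=\rho^{m-2}Q''(u),\qquad P_{ab}=\tau^2\rho^{m-1}G(u),\tag{10}$$

where $G=\dot R\,\big(uQ''-(m-1)Q'\big)-\partial_\tau Q'$. The polynomial $G$ has degree at most $m-2$, has bounded coefficients, and is divisible by $u^2$.

On the $2\nu$-neighborhood of $I_i$, the point $u_i$ is a zero of $Q''$ of constant multiplicity $\mu_i$, with $1\le\mu_i\le m-2$. There $P_b-V_i$ is divisible by $(b-\rho u_i)^{\mu_i+1}$. Since $V_i$ is locally constant, differentiation in $a$ shows that $(u-u_i)^{\mu_i}$ divides $G$.

By (9), $f_{ab}^2\le3P_{ab}^2+\frac32(1+4b\chi'')^2\chi'^2$. As $f_{aa}(0)=1$, the Hessian is positive definite at every point near the origin at which $a>0$ and

$$4P_{ab}^2\le P_{bb}.\tag{11}$$

Write $t_i=\omega_i(u-u_i)$ and define, within $0<a\le a_0$, the strips and windows

$$S_i=\{\operatorname{dist}(\tau,I_i)\le2\nu,\ 0\le t_i\le\nu\},\qquad W_i=\{\operatorname{dist}(\tau,I_i)\le\nu,\ 0\le t_i\le\rho\}\subset S_i .$$

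On $S_i$, table 1 gives $Q''\asymp t_i^{\mu_i}$, so $|G|\le CQ''$. By (10), $P_{ab}^2\le C\tau^4\rho^mP_{bb}$, and (11) follows. The iterates will lie in the windows, so (4) will hold (✓).

**The Newton directions.** In a window, the Newton direction is a positive multiple of $-(A,B)$, where

$$A=f_{bb}f_a-f_{ab}f_b,\qquad B=f_{aa}f_b-f_{ab}f_a .$$

On $W_i$ we have $f_b=V_i+O(\rho^m)$ and $f_{ab}=O(\tau^2\rho^m)$. More precisely, $f_{ab}=(1+o(1))\chi'$ on the edge $t_i=0$, and also on all of $W_0$, because $u^2$ divides $G$. Consequently

$$B=-(1+o(1))\chi'\ \text{ on }W_0,\qquad B=(1+o(1))V_i\ \text{ on }W_i,\ i=1,2 .$$

So the Newton direction increases $b$ on $W_0$ and decreases $b$ on $W_1$ and $W_2$. It is parallel to $(-\kappa,1)$, where $\kappa=-A/B$ is continuous on each window.

On the edge $t_i=0$ we have $f_{bb}=2\chi'^2$. On the edge $t_i=\rho$ we have $f_{bb}\ge c\rho^{2m-4}$, and hence $A\ge c\rho^{2m-4}$. This yields

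$$\begin{array}{lll}
&\text{at }t_i=0&\text{at }t_i=\rho\\
i=0:&\kappa=O(\tau^2\rho^m),&\kappa\ge c\,\tau^{-2}\rho^{m-4},\\
i=1,2:\quad&\kappa\ge c\,\tau^2\rho^m,\quad&\kappa\le-c\,\rho^{m-3}.
\end{array}\tag{12}$$

Fix a constant $\gamma\ge0$, on which $a_0$ may depend. Let $x\in W_i$ and $y\in W_j$, where exactly one of $i,j$ is zero. We write $x\to y$ if $y-x$ is parallel to $(-\kappa(x),1)$ and

$$\kappa(x)=\kappa_*,\qquad\text{where }\ \kappa_*=\theta(y)+\gamma(V_j-V_i)\tag{13}$$

and the $V$'s are evaluated at $y$. By the signs of $B$, the step $y-x$ is then a positive multiple of the Newton direction, as (1) requires (✓).

We claim that every $y\in W_j$ with $a\le a_0/2$ has a predecessor. If $j\ne0$, take $i=0$. If $j=0$, take $i\in\{1,2\}$ with $\tau(y)\in I_i$. Consider the line through $y$ with direction $(-\kappa_*,1)$. Along it, for $|b|\le1$, we have $d\tau/db=O(\tau^2\rho^{m-1})$. So $\rho$ changes by a factor $1+o(1)$, and $\xi$ changes by $o(1)$. For bounded $u$ we also have $\rho\,dt_r/db=\omega_r+o(1)$, $r=0,1,2$. Thus a segment of this line crosses $W_i$ from the edge $t_i=0$ to the edge $t_i=\rho$.

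If $i=0$ then $\kappa_*\asymp\rho^{m-1}$. Otherwise $\kappa_*=-\gamma V_i+O(\rho^m)$. In both cases (12) shows that $\kappa-\kappa_*$ changes sign on the segment. At a zero $x$ of this function we have $x\to y$, which proves the claim.

**The line searches.** Suppose $x\to y$, and let $s=y-x$. The $b$ component of $s$ is $\rho(u_j-u_i+o(1))$, and its $a$ component is $O(\rho^m)$. Let $\bar u$ be the nonzero one of $u_i,u_j$, and put $N=\bar uQ'(\bar u)$. By (8) and (13), along the step

$$\nabla f\cdot s=\rho^m\Big[(u_j-u_i)\big(Q'(u)-Q'(u_j)\big)-\gamma N+o(1)\Big].\tag{14}$$

Evaluating at the ends and integrating, we get

$$\begin{aligned}
\nabla f(x)\cdot s&=-\rho^m\big((1+\gamma)N+o(1)\big),\\
\nabla f(y)\cdot s&=-\rho^m\big(\gamma N+o(1)\big),\\
f(y)-f(x)&=-\rho^m\big(\gamma N+N'+o(1)\big),
\end{aligned}\tag{15}$$

where $N'=N-Q(\bar u)$ if $i=0$ and $N'=Q(\bar u)$ if $j=0$. By (5) and periodicity, $N\asymp N'\asymp1$. Given $0<\eta<\beta<1$, take $\gamma=\eta/(1-\eta)$. Then $\gamma=\eta(1+\gamma)<\beta(1+\gamma)$, so (15) gives (2) and (3) (✓).

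For Theorem 3(b), take $\gamma=0$ in example 2 or 3. Now (13) says that $\nabla f(y)\cdot s=0$ exactly. So (3) holds, and (15) gives (2) for all small $\eta$. The coordinate $t_j$ decreases along the step. While $t_j\ge\nu$, the derivative (14) is negative, because $Q'$ is strictly increasing on $[0,\lambda]$. The rest of the step lies in $S_j$, where the Hessian is positive definite, so there the derivative increases to zero. Hence $y$ is the first minimizer (✓).

**The iterates.** Start at $(1/r,0)\in W_0$, with $r$ large, and take predecessors until $a\ge a_0/2$. This process ends, because $f=a+O(a^2)$ on the windows and each backward step increases $f$ by at least $c\rho^m$. A step changes $a$ by a factor between $1/2$ and 2, so the lengths of these chains tend to infinity with $r$.

Read the chains forward, starting from index 0. Their $k$th points lie in the compact part of the windows where $a\ge2^{-k-1}a_0$, and the relation $\to$ is closed on such sets. A diagonal argument gives an infinite chain $x_0\to x_1\to\cdots$. Since $f>0$ on the windows, (15) forces $\rho\to0$ along this chain. Therefore $x_k$ converges to the origin (✓). This proves parts (a) and (b) of Theorem 3.

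**Convexity of example 3.** Let $\tau\in I_i$ and $\{i,j\}=\{1,2\}$. By the choice of the path, $\dot\lambda$ and the derivative of $\epsilon_j^2$ are $O(\epsilon_j)$. By (6), so are $\dot R$ and the coefficients of $G$. Let $Z(u)=u^{m-6}(u-u_i)^2(1+u^2)$. The divisibility properties and the degree of $G$ give $|G|\le C\epsilon_jZ$ for all real $u$, and table 1 gives $Q''\ge c\,\epsilon_j^2Z$. Thus $G^2\le C(1+|u|)^{m-2}Q''$, that is,

$$P_{ab}^2\le C\tau^4\rho^2(\rho+|b|)^{m-2}P_{bb}.$$

So (11) holds at all points near the origin with $a>0$. For $a\le0$ the Hessian is $\operatorname{diag}(1,b^{m-2})$. It follows that $f$ is strictly convex on a disc $\|x\|<3r$.

Let $\zeta$ be a smooth cutoff supported in this disc and equal to 1 for $\|x\|\le2r$. Let $\Gamma$ be a smooth radial convex function which vanishes for $\|x\|\le r$ and has positive definite Hessian elsewhere. For large $K$, the function $\zeta f+K\Gamma$ is strictly convex, has bounded level sets, and equals $f$ near the origin. Discarding finitely many iterates completes the proof of Theorem 3. □

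*Remark.* By (15), the values $\phi_k=f(x_k)$ satisfy $\phi_k-\phi_{k+1}\asymp e^{-m/\phi_k}$, so $\phi_k^2e^{m/\phi_k}\asymp k$. Hence $\|x_k\|\sim m/\ln k$. For $\gamma>0$, the first row of (1) gives $\alpha_k\asymp\rho^m\asymp1/(k\ln^2k)$. Thus false convergence does not force the quick underflow of the step sizes expected in [8].

**An example in three variables.** Here we use the device of composing with a scalar function from [8]. For $x=(a,b,t)$ let

$$f=\psi^2+t^2,\qquad\psi=1+t+5a^4-12a^2b+8b^2,\qquad x_k=(\varepsilon,\varepsilon^2,0),\quad\varepsilon=2^{-k}.$$

At $x_k$ we have $\psi=1+\varepsilon^4$, $\nabla\psi=(-4\varepsilon^3,4\varepsilon^2,1)$ and $\nabla^2\psi=qq^\top$, with $q=(6\varepsilon,-4,0)$. Therefore

$$g_k=2\psi\nabla\psi,\qquad H_k=2\big(\nabla\psi\nabla\psi^\top+\psi\,qq^\top+e_3e_3^\top\big).$$

The step $s_k=(-\varepsilon/2,-3\varepsilon^2/4,0)$ is orthogonal to $q$ and $e_3$, while $\nabla\psi\cdot s_k=-\varepsilon^4$. So $\nabla\psi$, $q$ and $e_3$ are independent, which gives (4), and (1) holds with $\alpha_k=\varepsilon^4/\psi$. Moreover,

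$$g_k\cdot s_k\sim-2\varepsilon^4,\qquad g_{k+1}\cdot s_k\sim-\varepsilon^4,\qquad f(x_{k+1})-f(x_k)\sim-\tfrac{15}8\varepsilon^4 .$$

Hence (2) and (3) hold for large $k$ with $\eta=1/2$ and $\beta=3/4$. Finally, $\nabla f(0)=2e_3$, $\nabla^2f(0)=\operatorname{diag}(0,32,4)$ and $f(a,0,0)=(1+5a^4)^2$. The origin is a false limit of order four (✓). For $n>3$, add the squares of the remaining variables.

## 3. The direction of the gradient

From now on $f$ is any $C^\infty$ function, $x_k$ converges to a false limit $z$, and $k$ is large. The symbols introduced in section 2 are free for other uses.

Put $\sigma_k=-g_k\cdot s_k$. By (1) and (4), $\sigma_k\ge\alpha_k\|g_k\|^2/\|H_k\|>0$. By (3), $(1-\beta)\sigma_k\le(g_{k+1}-g_k)\cdot s_k$. Together with (2), these inequalities give

$$\alpha_k\le C\sigma_k,\qquad\|H_ks_k\|\le C\sigma_k,\qquad\sigma_k\le C\|s_k\|^2,\qquad\sum\sigma_k<\infty.\tag{16}$$

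The first bound is essentially Lemma 1 of [8].

*Proof of Theorem 5.* Only the lower bound remains. By (16), every accumulation point of $s_k/\|s_k\|$ lies in

$$K=\{v:\nabla^2f(z)v=0,\ \nabla f(z)\cdot v=0\}.$$

In particular $K\neq\{0\}$. If the order is less than four, the cubic form $\Phi(v)=D^3f(z)[v,v,v]$ has no zero in $K\setminus\{0\}$. Since $\Phi$ is odd, $K$ is then a line, spanned by a unit vector $v$ with $\Phi(v)>0$. Taylor's formula gives

$$(1-\beta)\sigma_k\le(g_{k+1}-g_k)\cdot s_k=\alpha_k\sigma_k+\tfrac12\Phi(s_k)+o(\|s_k\|^3).$$

As $\alpha_k\to0$, we conclude that $s_k/\|s_k\|\to v$. Summing the steps, $z-x_k=r_k(v+o(1))$ with $r_k>0$. But then $v\cdot H_kv=-r_k(\Phi(v)+o(1))<0$, contrary to (4). □

In the rest of the note $n=2$. After a rigid motion and a normalization of $f$, we have $z=0$ and $\nabla f(0)=(1,0)$. If the order $m$ is finite, then $\theta(0,b)$ vanishes to order exactly $m-1$. We write

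$$x_k=(a_k,b_k),\qquad\theta_k=\theta(x_k),\qquad\delta_k=|\theta_{k+1}-\theta_k|,\qquad\Delta_k=b_{k+1}-b_k,\qquad w=(-\theta,1).$$

**Lemma 1.** *For large $k$ we have $\Delta_k\ne0$ and, with $v_k=s_k/\Delta_k$,*

$$(\theta_{k+1}-\theta_k)\Delta_k\ge c\,\sigma_k>0,\tag{17}$$
$$v_k=w(x_k)+O(\delta_k),\qquad\nabla\theta(x_k)\cdot v_k=0,\qquad\nabla\theta(x_k)=O(\delta_k).\tag{18}$$

*Proof.* For every $x$ near the origin,

$$\frac{\nabla f(x)\cdot s_k}{f_a(x)}=(\theta(x)-\theta_k)\Delta_k-\frac{\sigma_k}{f_a(x_k)}.\tag{19}$$

Taking $x=x_{k+1}$ and using (3), we get $(\theta_{k+1}-\theta_k)\Delta_k\ge(1-\beta+o(1))\sigma_k$. This proves (17) and shows that $\sigma_k/|\Delta_k|=O(\delta_k)$. The first part of (18) follows, because

$$v_k=w(x_k)-\frac{\sigma_k}{f_a(x_k)\Delta_k}\,e_1 .$$

Differentiation gives $f_a\nabla\theta=(\nabla^2f)\,w$. Hence, at $x_k$, we have $f_a\nabla\theta\cdot s_k=-\alpha_k\,w\cdot g_k=0$. Finally, $H_kw(x_k)=H_ks_k/\Delta_k+O(\delta_k)=O(\delta_k)$ by (16). □

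*Proof of Theorem 4.* We use the inequality of Bochnak and Łojasiewicz [2]: if $F$ is real analytic near 0 and $F(0)=0$, then $|F(x)|\le C\|x\|\,\|\nabla F(x)\|$ near 0.

Let $M_k$, $r_k$ and $A_k$ be the suprema over $j\ge k$ of $|\theta_j|$, $\|x_j\|$ and $|a_j|$. If $f$ is analytic, this inequality and (18) give $M_k\le Cr_kM_k$. Then $M_k=0$ for large $k$, which contradicts (17).

For smooth $f$, apply the inequality to the Taylor polynomial of $\theta$ of degree $N$. This gives $M_k\le C_N(r_kM_k+r_k^{N+1})$, so $M_k=O(r_k^N)$ for every $N$. If the order $m$ is finite, then $|b|^{m-1}\le C(|\theta(a,b)|+|a|)$ near 0. Hence $r_k^{m-1}\le C(M_k+A_k)$, and so $0<r_k^{m-1}\le CA_k$. By (18), for every $N$,

$$0\le A_k-A_{k+1}\le|a_{k+1}-a_k|\le CM_k=O(A_k^{N+1}).$$

Thus $A_k^{-N}$ has bounded increments, and $A_k\ge c_Nk^{-1/N}$ for every $N$. □

## 4. The lower bounds

We now prove Theorem 2. We already know that $m\ge4$, and for convex $f$ the order is even. It remains to reach a contradiction in three cases:

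- (A) $m=4$;
- (B) $m=5$ and the sequence uses first minimizers;
- (C) $m=6$ and $f$ is convex near 0.

In case (B) we replace $b$ by $-b$, if necessary, so that $\partial_b^4\theta(0)>0$. In this case $\nabla f\cdot s_k$ is nonpositive along the step and vanishes at its end, so (19) gives

$$(\theta(x)-\theta_{k+1})\Delta_k\le0\qquad\text{for }x\in[x_k,x_{k+1}].\tag{20}$$

Call an index $k$ *good* if $\delta_{k+1}\le2\delta_k$. There are infinitely many good indices, because $0<\delta_k\to0$. We will show that, for any three large consecutive good indices $i<k<l$,

$$\delta_l\ge(1-C\sigma_k)\,\delta_k.\tag{21}$$

Since $\sum\sigma_k<\infty$, this contradicts $\delta_k\to0$.

To prove (21) it suffices to show that every sequence of such triples tending to infinity has a subsequence on which (21) holds for some $C$. All limits below are taken along such a subsequence, and the constants may depend on it.

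**Step 1: the limiting polynomial.** Let $\delta=\max(\delta_i,\delta_k,\delta_l)$. At an index which is not good, $\delta_j$ more than doubles. Hence

$$\sum_{j=i}^{l+1}\delta_j\le7\delta.\tag{22}$$

Let $J=[b_*,b_*+\rho]$ be the smallest interval containing $b_i,\dots,b_{l+1}$, and let $J^+=[b_*-\rho,b_*+2\rho]$. Parametrize the search lines by $\ell_j(b)=x_j+(b-b_j)v_j$, and set $h_j=\theta\circ\ell_j$ and $h=h_l$.

By (18), $v_{j+1}-v_j=O(\delta_j+\delta_{j+1})$. Also $\ell_{j+1}(b)-\ell_j(b)=(b-b_{j+1})(v_{j+1}-v_j)$. Summing and using (22), we find that on $J^+$, uniformly for $i\le j\le l+1$,

$$v_j-v_l=O(\delta),\qquad\ell_j-\ell_l=O(\rho\delta).\tag{23}$$

It follows that $h_j-h=O(\rho\delta)$ and $h_j^{(r)}-h^{(r)}=O(\delta)$ for $1\le r\le m-1$. From (18) we also get

$$h_j'(b_j)=0,\qquad h_j'(b_{j+1})=\nabla\theta(x_{j+1})\cdot(v_j-v_{j+1})=O(\delta\,\delta_{j+1}),\tag{24}$$

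the second estimate being for $i\le j\le l$.

Let $E=\max_Jh-\min_Jh$. Since $h(b_j)=\theta_j+O(\rho\delta)$, we have $E\ge(1-o(1))\delta$. On $J^+$, the derivative $h^{(m-1)}$ tends uniformly to $\partial_b^{m-1}\theta(0)\ne0$. Taking a finite difference of order $m-1$ in $J$ shows that $E\ge c\rho^{m-1}$. Define

$$p_j(u)=\frac{h_j(b_*+\rho u)-h(b_*)}E,\qquad-1\le u\le2 .$$

The function $p_l$ is bounded on $[0,1]$, and along a subsequence $p_l^{(m-1)}$ converges uniformly to a constant. After a further extraction, $p_l$ converges in $C^{m-1}[-1,2]$ to a polynomial $p$ of degree at most $m-1$. It is not constant, since its oscillation on $[0,1]$ is 1. Its coefficient of $u^{m-1}$ is zero or has the sign of $\partial_b^{m-1}\theta(0)$. By (23), all the $p_j$ converge to $p$ in the same norm, uniformly in $j$.

By (24), the points $(b_j-b_*)/\rho$ approach the zero set of $p'$, uniformly in $j$. In particular $p'(0)=p'(1)=0$. We call the nearest zero the *site* of $x_j$. A step $j$, with $i\le j\le l$, is a *jump* if it changes the site, and is *short* otherwise. At least one jump occurs. We may assume that the set of ordered pairs of sites joined by jumps is the same for all triples. By (17), if a jump in either direction joins the sites $u<u'$, then $p(u)\le p(u')$.

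**Step 2: only two sites remain in use.** In case (A), the existence of a jump gives $p'=c\,u(1-u)$ with $c>0$.

In case (C), we have $w-v_l=O(E)$ on $\ell_l(J^+)$. Since $H=\nabla^2f$ is positive semidefinite there,

$$f_a\,h'=w\cdot Hv_l\ge-\tfrac14(w-v_l)\cdot H(w-v_l)\ge-CE^2.\tag{25}$$

So $p'\ge0$ on $[-1,2]$, which forces $p'=c\,u^2(1-u)^2$. In cases (A) and (C) we put $z_1=0$ and $z_2=1$.

In case (B), if $p'$ is quadratic we proceed as in (A). Otherwise

$$p'=c\,(u-z_1)(u-z_2)(u-z_3),\qquad c>0,\quad z_1\le z_2\le z_3,\quad z_1<z_3 .$$

If $z_1=z_2$, then $p(z_3)<p(z_1)$ and no jump is possible. So $z_1<z_2$. If $z_2<z_3$, then $p(z_3)<p(z_2)$, and (20) shows that no jump ends at $z_3$.

We have established the following facts in all three cases:

- every jump ends at $z_1$ or $z_2$;
- $p'>0$ on $(z_1,z_2)$;
- every zero of $p'$ is either simple, or double with $p'''>0$.

By the last fact, $h_j'$ is monotone or convex along a short step. Its mean along the step, which equals $\delta_j/|\Delta_j|$ by (17), is then at most the larger of its end values. By (24),

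$$\delta_j\le C\rho\delta\,\delta_{j+1}\qquad\text{for every short step }j.\tag{26}$$

Hence a short step is never good, and the steps $i$, $k$ and $l$ are jumps. Because step $i$ is a jump, all of $x_{i+1},\dots,x_{l+1}$ have site $z_1$ or $z_2$. So every jump $j>i$ has

$$\delta_j=\big(p(z_2)-p(z_1)+o(1)\big)E .$$

In particular $\delta_k\asymp\delta\asymp E\ge c\rho^{m-1}$.

For $k<j<l$ we have $\delta_j<\delta_l/2$, so these steps are short. Consequently the jumps $k$ and $l$ have opposite directions, and $x_k$ and $x_{l+1}$ have the same site. By (22) and (26),

$$|\theta_l-\theta_{k+1}|\le C\rho\delta^2.\tag{27}$$

We also need a lower bound on $\sigma_k$. Suppose that jump $k$ goes from the site $u$ to the site $u'$. Integrating (19) along the step gives

$$0>f(x_{k+1})-f(x_k)=\rho E\Big(\int_u^{u'}\big(p(t)-p(u)\big)\,dt+o(1)\Big)-(1+o(1))\sigma_k .$$

The integral is positive in both directions, because $p$ is strictly increasing on $[z_1,z_2]$. Therefore

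$$\sigma_k\ge c\,\rho\delta.\tag{28}$$

**Step 3: the return to the first site.** Let $\omega$ be the sign of $\Delta_l$ and let $d=b_k-b_{l+1}$, so that $d=o(\rho)$. By (23), the point $y=\ell_l(b_k)$ equals $x_k+te_1$ with $t=O(\rho\delta)$. Since $\nabla\theta(x_k)=O(\delta)$, we have $h(b_k)=\theta_k+O(\rho\delta^2)$. Then (17) and (27) give

$$\delta_k-\delta_l=D+O(\rho\delta^2),\qquad\text{where }D=\omega\big(h(b_k)-h(b_{l+1})\big).\tag{29}$$

We will show that $D\le C\rho\delta^2$.

Put $q=\nabla\theta_a(y)\cdot v_l$. By (18) and (23), $\nabla\theta(x_k)\cdot v_l=O(\delta^2)$. Taylor's formula and (24) give

$$h'(b_k)=tq+O(\delta^2),\qquad h'(b_{l+1})=O(\delta^2).$$

The derivative $\theta_a$ is $O(\delta)$ both at $y$ and at $x_{l+1}=y-d\,v_l$. Hence $|d\,q|\le C(\delta+d^2)$, and

$$|d|\,\big(|h'(b_k)|+|h'(b_{l+1})|\big)\le C\rho\delta\,(\delta+d^2).\tag{30}$$

Suppose first that the common site of $x_k$ and $x_{l+1}$ is a simple zero of $p'$. Then $|h''|\ge c\delta/\rho^2$ between $b_k$ and $b_{l+1}$, so the left side of (30) is at least $c\delta d^2/\rho^2$. This implies $d^2=O(\rho^3\delta)$. Since $h'$ is monotone between these points, (30) gives $|D|\le C\rho\delta^2$.

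Suppose next that the site is a double zero and $\omega d>0$. Then $D$ is the integral of $h'$ over the interval with ends $b_k$ and $b_{l+1}$, and $h'''\ge c\delta/\rho^3$ on this interval. The trapezoidal rule with its remainder, together with (30), gives

$$D\le C\rho\delta^2+\delta\Big(C\rho\,d^2-c\,\frac{|d|^3}{\rho^3}\Big).$$

The expression in parentheses is positive only if $|d|\le C\rho^4$, so it is at most $C\rho^9$. As $\rho^8\le\rho^{m-1}\le C\delta$, again $D\le C\rho\delta^2$.

Finally, suppose that the site is a double zero and $\omega d\le0$. Then $y$ lies on the segment $[x_l,x_{l+1}]$. Double zeros do not occur in case (A). In case (B), inequality (20) gives $D\le0$. In case (C), inequality (25) gives $D\le CE^2|d|\le C\rho\delta^2$.

Combining this bound with (28), (29) and $\delta\asymp\delta_k$, we obtain

$$\delta_k-\delta_l\le C\rho\delta^2\le C\sigma_k\delta_k .$$

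This is (21), and Theorem 2 is proved. □

## References

1. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. **16**, 531–547, 2005.
2. J. Bochnak and S. Łojasiewicz, A converse of the Kuiper–Kuo theorem, in *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Math. **192**, 254–261, Springer, 1971.
3. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999, 2020.
4. R. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Prog. **99**, 127–148, 2004.
5. R. Fletcher, *Practical methods of optimization*, second edition, Wiley, Chichester, 1987.
6. F. Jarre and Ph. L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Prog. **158**, 23–34, 2016.
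7. W. F. Mascarenhas, On the divergence of line search methods, Comput. Appl. Math. **26**, 129–169, 2007.
8. W. F. Mascarenhas, Newton's iterates can converge to non-stationary points, Math. Prog. **112**, 327–334, 2008.
9. W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, arXiv:1309.7922, 2013.
10. M. J. D. Powell, On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables, Math. Prog. **87**, 281–301, 2000.
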